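# Uniform error bounds for nonlinear semidefinite optimization outside a bounded number of scales

Claude

*Autonomous unpublished manuscript*

**Abstract**

The neighborhood on which a local error bound holds can become arbitrarily small when a degenerate problem is slightly perturbed. We show what remains true uniformly. We assume bounds on the constraint and on the first two derivatives of the data, Lipschitz second derivatives, the MFCQ condition with a given margin, and quadratic growth on a given ball. Then the KKT residual bounds the primal distance to the solution throughout a ball determined by these constants, unless that distance lies in an exceptional set. The exceptional set is covered by intervals $[\tau^2,\tau]$ whose number is polynomial in the matrix order $p$. Neither this number nor the constants depend on the number of variables, the eigenvalue gap or any Hoffman constant. Strict complementarity and nondegeneracy are not assumed. The set is also covered by $2^{p^{O(1)}}$ intervals $[\tau/2,\tau]$, and exponentially many of these can be necessary. For the dual variable, we prove a Hölder bound on the distance to the multiplier set of a nearby problem, again outside polynomially many intervals $[\tau^2,\tau]$.

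**Keywords** Nonlinear semidefinite optimization, Error bound, Quadratic growth, Near degeneracy

## 1 Introduction

We study estimates of the distance to a solution of the problem

$$\begin{array}{ll}\text{minimize} & f(x),\quad x\in\mathbf R^n,\\ \text{subject to} & X(x)\succeq 0,\end{array}\tag{1}$$

where $X$ takes values in the space $\mathbf S^p$ of real symmetric matrices of order $p\ge2$. Our subject is how these estimates depend on the problem.

For degenerate nonlinear programs, Hager and Gowda [11] estimate the primal-dual distance by the KKT residual. Anitescu [1] shows that quadratic growth and the Mangasarian-Fromovitz constraint qualification (MFCQ) make a solution an isolated KKT point. Yamashita [20] treats problem (1) without nondegeneracy. He proves a dual bound under MFCQ and strict complementarity. He also gives a primal bound under MFCQ and second order sufficiency, for analytic $X$, at points that nearly satisfy $X(x)Z=\mu I$ and lie well inside the linearized feasible set.

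Quadratic growth at an isolated minimizer is now known to be equivalent to a linear bound on the distance in terms of subgradients. This holds for subdifferentially continuous semialgebraic functions [9], and for problem (1) under a constraint qualification [8, 16]. Zheng and Ding [21] give recent primal-dual results. For linear matrix inequalities, Sturm [19] gives a Hölder bound, whose constants are estimated by Nishijima, Li and Lourenço [17].

In these results the neighborhood or the constant depends on the individual problem. The proofs in [20] show where this dependence enters. They invert the smallest positive eigenvalue of $X(x^*)$, and they need Hoffman constants [12] that stay bounded over a family of one-dimensional problems. Such quantities blow up near degenerate problems, and the difficulty is real. For small $\sigma>0$, the problems

$$\text{minimize } x_2\quad\text{subject to}\quad x_2\ge x_1^2/10,\quad x_2\ge\sigma x_1-x_1^2$$

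satisfy MFCQ and quadratic growth at the origin with constants independent of $\sigma$. Yet $(\sigma/2,\sigma^2/4)$ is a KKT point, so no KKT error bound holds on a common neighborhood.

We prove that such failures are confined to a bounded number of scales. For $0<\tau\le1/2$, call $[\tau/2,\tau]$ a *linear band* and $[\tau^2,\tau]$ a *quadratic band*. They are the ranges crossed in one step that halves or squares the error. Under the quantitative assumptions (A) and (G) below, our results are as follows.

- The primal error bound holds on a uniform ball, with an almost optimal constant, except at distances in polynomially many quadratic bands (Theorem 4, the main result).
- The number of exceptional linear bands is also bounded. For diagonal $X$ its worst case is $2^{\Theta(p)}$ (Theorems 1 and 4).
- Outside polynomially many quadratic bands, the dual variable is close to the multiplier set of a slightly modified problem, with no unknown constant (Theorem 3).

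The bounds are structural. We do not optimize the polynomials, and we do not give a way to compute the bands.

Several ideas come from elsewhere. Counting the scales at which an object is far from homogeneous is familiar from quantitative stratification [7]. Replacing a nearly singular problem by an exactly singular, well conditioned one goes back to Kahan [13]. Lemma 1 adapts the argument with rapidly growing sequences from algebraic complexity [5, 15]. The exponential example uses the reflections of [4, 14].

We use the Euclidean norm for vectors, the spectral norm for matrices, and the induced norms for derivatives. Let $\langle X,Z\rangle=\operatorname{tr}(XZ)$ and $L(x,Z)=f(x)-\langle X(x),Z\rangle$. For $Z\succeq0$ put

$$\nu(x)=\max\{0,-\lambda_{\min}(X(x))\},\qquad \eta(x,Z)=\nu(x)+|\langle X(x),Z\rangle|,$$

$$R(x,Z)=\|\nabla_xL(x,Z)\|+\eta(x,Z)^{1/2}.$$

The KKT conditions say that $Z\succeq0$ and $R(x,Z)=0$. Strict complementarity holds at a KKT point $x$ if some multiplier $Z$ satisfies $X(x)+Z\succ0$.

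Fix a feasible point $x^*$ and an integer $M\ge2$. Let $\mathcal B$ be the closed unit ball about $x^*$.

**(A)** On $\mathcal B$, the norms of $X$ and of the first and second derivatives of $f$ and $X$ are at most $M$, and the second derivatives are $M$-Lipschitz. Moreover, some $d$ with $\|d\|\le1$ satisfies

$$X(x^*)+DX(x^*)d\succeq M^{-1}I.\tag{2}$$

**(G)** There are a closed set $\mathcal S\ni x^*$ and a constant $0<c\le M$ such that

$$f(y)\ge f(x^*)+c\operatorname{dist}(y,\mathcal S)^2\quad\text{for all feasible }y\in\mathcal B.$$

The main case is $\mathcal S=\{x^*\}$. Under MFCQ, this growth condition on *some* ball is equivalent to the second order sufficient condition of [20] (see [6]). Our hypothesis is quantitative in that the ball is given.

Throughout, $O(1)$ is an absolute constant. The letter $\beta$ denotes constants of the form $M^{O(1)}$, which may change from line to line and never depend on $n$ or $p$.

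We record three consequences of (A) for $\|x-x^*\|\le r_0:=1/(4M^2)$. First,

$$X(x)+DX(x)d\succeq(2M)^{-1}I.\tag{3}$$

Writing $X+\alpha DXd=(1-\alpha)X+\alpha(X+DXd)$ and using Taylor's formula, we get

$$X(x+\alpha d)\succeq\Big(\frac{\alpha}{4M}-\nu(x)\Big)I\qquad\text{for }0\le\alpha\le\frac1{2M^2}.\tag{4}$$

Pairing (3) with $Z\succeq0$ gives $\operatorname{tr}Z\le2M(\eta+M+\|\nabla_xL\|)$. Hence

$$\operatorname{tr}Z\le4M^2\qquad\text{if }\eta(x,Z)\le1\text{ and }\|\nabla_xL(x,Z)\|\le1.\tag{5}$$

## 2 Lower bounds on the number of exceptional scales

Any KKT error bound must exclude the distances from $x^*$ to other KKT points. We begin by showing how many bands these distances can occupy.

**Theorem 1** *There are problems with linear $f$ and diagonal quadratic $X$ that satisfy (A) and (G) with $M=10$, $c=1/11$ and $\mathcal S=\{x^*\}$, and that have the following points within any prescribed distance of $x^*$.*

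*(a) For every $p\ge2$: $p-1$ KKT points whose distances from $x^*$ are positive, with no two in a common quadratic band.*

*(b) For every $p=2k+3$ with $k\ge1$: $2^k-1$ local minimizers whose distances from $x^*$ are positive, with no two in a common linear band.*

**Proof.** With $x=(\xi,\zeta)$ and $x^*=0$, consider

$$\text{minimize }\zeta\quad\text{subject to}\quad\zeta\ge g_i(\xi),\quad i=1,\dots,p.\tag{6}$$

Here $g_p(\xi)=\|\xi\|^2/10$, and the other $g_i$ are quadratics with

$$-1\le g_i(0)\le0,\qquad\|\nabla g_i(0)\|\le1,\qquad\|\nabla^2g_i\|\le4.\tag{7}$$

Then (A) holds with $d=(0,1)$. Feasible points of $\mathcal B$ satisfy $11\zeta\ge\|\xi\|^2+\zeta^2$, which is (G). Since MFCQ holds everywhere, every local minimizer is a KKT point.

(a) Let $\xi\in\mathbf R$, $0<\sigma_1\le1/4$ and $\sigma_{i+1}=\sigma_i^3$. Put $g_i(\xi)=\sigma_i^2-2(\xi-\sigma_i)^2$ for $i<p$. The point $(\sigma_i,\sigma_i^2)$ is feasible, the $i$th constraint is active there, and $g_i'(\sigma_i)=0$. So it is a KKT point. The norms $t_i$ of these points satisfy $t_{i+1}<t_i^2$.

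(b) Let $J_0=\{0\}$. For $i\ge1$, let $J_i$ be the set of odd integers $j$ with $|j|<2^i$. Define

$$m_i(y,w)=\min_{j\in J_i}(2^{-j}y+2^jw),\qquad b_i=2^{2^{i-1}}.$$

The positive elements of $J_i$ form the set $J_{i-1}+2^{i-1}$. Thus $m_{i-1}((y+w-v)/b_i,\,b_iv)$ is increasing in $v$, and it equals $m_i(y,w)$ at $v=\min\{y,w\}$. Therefore

$$m_i(y,w)=\max\{m_{i-1}((y+w-v)/b_i,\,b_iv)\mid v\le y,\ v\le w\}.\tag{8}$$

For $a\in\mathbf R$ let

$$G(a)=\max_{j\in J_k}(2^{j+1}a-4^j).$$

The inequality $y\ge G(a)$ is equivalent to $m_k(y,1)\ge2a$. By (8), it holds exactly when some $v\in\mathbf R^k$ satisfies a system of $2k+1$ affine inequalities $\ell_i(a,y,v)\le0$.

Put $\ell_0=0$. By Hoffman's bound [12] and the Lipschitz continuity of $G$, for large $\pi$ we have

$$F(a,y,v):=\max_{0\le i\le2k+1}\big(y-a^2/2+\pi\ell_i(a,y,v)\big)\ge G(a)-a^2/2$$

everywhere. For each $a$, equality holds at some point $(a,G(a),v(a))$.

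Suppose that $j,j+2\in J_k$, and let $a_j=\frac52\,2^j$. At $a_j$ the function $G(a)-a^2/2$ has left slope $-\frac12\,2^j$, right slope $\frac{11}2\,2^j$ and value $0.14\,a_j^2$. This gives $2^k-1$ local minimizers of $F$.

Use the coordinates $\xi=(a,\alpha(y-G(0)),\alpha(v-v(0)))$. Choose $\alpha>0$ so small that the minimizers $\xi_j$ satisfy $\|\xi_j\|\le1.1a_j$. Then $F(0)=G(0)<0$ and $F(\xi_j)>g_p(\xi_j)$. Hence each $\xi_j$ is a local minimizer of $\max\{F,g_p\}$, which is a maximum of $2k+3$ quadratics.

Finally, replace each quadratic $g$ by $\sigma^2g(\xi/\sigma)$. This fixes $g_p$ and gives (7) for small $\sigma$. Problem (6) then has the local minimizers $(\sigma\xi_j,\sigma^2F(\xi_j))$. For small $\sigma$ their norms lie in $[\sigma a_j,1.2\sigma a_j]$, so consecutive norms differ by a factor greater than 3. □

In both constructions only the last constraint is active at $x^*$. Thus nondegeneracy and strict complementarity do not remove the exceptional scales.

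## 3 Uniform error bound for the dual variable

We first prove two facts about semialgebraic families. Say that a set has *format* $D\ge2$ if it is described by a quantifier-free formula in at most $D$ polynomials of degree at most $D$, with integer coefficients of modulus at most $2^D$.

We use effective quantifier elimination [3, Theorem 14.16] in the following form. Suppose a set is described by a first order formula in such polynomials, with $m\ge2$ variables in all and a bounded number of quantifier blocks. Then it has format $D^{m^{O(1)}}$. Semidefiniteness, norms, distances and suprema can all be expressed with a bounded number of blocks.

We also use the following consequence of continuity.

$(*)$ *Every boundary point of a semialgebraic set is a zero of some nonzero polynomial in any quantifier-free description of the set.*

The first lemma says that $m$ real parameters can produce at most $m$ widely separated small numbers, even if they produce exponentially many numbers in all.

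**Lemma 1** *Let $m\ge2$, and let $T\subset\mathbf R^m\times\mathbf R$ have format $D$ and finite fibers $T(\theta)$. There is $H=D^{m^{O(1)}}$ such that, for every $\theta$, the set $T(\theta)\cap(0,1/2]$ is covered by at most $m+1$ intervals $[\tau_j^H,\tau_j]$, where $0<\tau_j\le\tau_0=1/2$.*

**Proof.** The set

$$W=\{(v_1,\dots,v_{m+1})\mid v_1,\dots,v_{m+1}\in T(\theta)\text{ for some }\theta\}$$

has dimension at most $m$, because the fibers are finite. So it has empty interior. By quantifier elimination and $(*)$, each of its points is a zero of a nonzero integer polynomial $Q$ of degree at most $D_1=D^{m^{O(1)}}$. Enlarging $D_1$, we may assume that the moduli of the coefficients of $Q$ sum to at most $2^{D_1}$.

Put $H=2D_1+1$. Starting from $\tau_0=1/2$, let $\tau_j$ be the largest element of $T(\theta)\cap(0,\tau_{j-1}^H]$, as long as there is one. It suffices to show that $\tau_{m+1}$ does not exist.

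If it does, then $Q(\tau)=0$ for $\tau=(\tau_1,\dots,\tau_{m+1})$ and some $Q$ as above. Order the exponents of $Q$ lexicographically, comparing the last coordinate first, and let $\alpha$ be the least. For any other exponent $\alpha'$, let $j$ be the last index where the two differ. Then $\alpha'_j>\alpha_j$, and

$$\tau^{\alpha'}/\tau^\alpha\le\tau_j\tau_{j-1}^{-D_1}\le\tau_{j-1}^{H-D_1}\le2^{-D_1-1}.$$

The coefficient of $\tau^\alpha$ is a nonzero integer. Hence $|Q(\tau)|\ge\tau^\alpha/2>0$, a contradiction. □

In the next theorem, $\theta$ stands for the data of a problem and $\chi(\theta)$ for a condition number. It must be finite, but it need not be continuous or locally bounded.

**Theorem 2** *Let $m\ge2$, let $\Theta\subset[-1,1]^m$ be compact, and let the graph of $\chi:\Theta\to[1,\infty)$ have format $D$. For every $\theta\in\Theta$ and $K\ge2$ there are $m^{O(1)}\log(KD)$ quadratic bands with the following property. For each $t\in(0,1/2]$ outside them, some $\theta'\in\Theta$ satisfies*

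$$\|\theta'-\theta\|\le t^K,\qquad\chi(\theta')\le t^{-1/K}.\tag{9}$$

**Proof.** Expand the polynomials that describe the graph in powers of the last variable. Let $\mathcal P\subset\mathbf Z[\theta]$ be the set of their coefficients. Let $\sigma(\theta)$ be the minimum of $1/2$ and the nonzero numbers $|P(\theta)|$, $P\in\mathcal P$. We claim that the following hold for some $H_0=D^{m^{O(1)}}$ with $H_0\ge2$.

(i) We have $\chi\le\sigma^{-H_0}$ on $\Theta$, and each $P\in\mathcal P$ is $2^{H_0}$-Lipschitz on $[-1,1]^m$.

(ii) Let $\mathcal Q\subset\mathcal P$, $\theta\in\Theta$ and $0<r\le2^{-H_0}$. If $|P(\theta)|\le r$ for all $P\in\mathcal Q$, then $\mathcal Q$ has a common zero in $\Theta$ within distance $r^{1/H_0}$ of $\theta$.

(iii) For each $\theta$, the numbers $|P(\theta)|$ in $(0,1/2]$ lie in at most $m+1$ intervals $[\tau_j^{H_0},\tau_j]$, with $\tau_j\le\tau_0=1/2$.

By $(*)$ applied to the fiber $\{\chi(\theta)\}$, the number $\chi(\theta)$ is a root of a nonzero polynomial whose coefficients are among the $P(\theta)$. Cauchy's root bound and the bounds on the format give (i). Statement (iii) is Lemma 1.

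Statement (ii) is an effective Łojasiewicz inequality (compare [18]), which we prove for completeness. Let $V$ be the common zero set of $\mathcal Q$ in $\Theta$, and put

$$\psi(r)=\sup\{\min(1,\operatorname{dist}(\theta,V))\mid\theta\in\Theta,\ |P(\theta)|\le r\text{ for all }P\in\mathcal Q\},$$

with $\sup\emptyset=0$ and $\operatorname{dist}(\theta,\emptyset)=\infty$. By compactness, $\psi(r)\to0$ as $r\downarrow0$. The graph of $\psi$ has format $D_1=D^{m^{O(1)}}$. Thus, near 0, $\psi$ either vanishes or has a Puiseux expansion with leading exponent at least $1/D_1$.

The set $\{r\in(0,1]\mid\psi(r)^{2D_1}>r\}$ is therefore empty or has a positive infimum. It has format $D_2=D^{m^{O(1)}}$, so by $(*)$ and Cauchy's bound this infimum is at least $2^{-D_2-1}$. This proves (ii).

Now put $H=2H_0^2$ and exclude the intervals $[\tau_j^{KH},\tau_j^{1/(KH)}]\cap(0,1/2]$. Each is covered by $\lceil2\log_2(KH)\rceil$ quadratic bands.

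Let $t$ be any remaining value, and set $a=t^{1/(2KH_0)}$. Since $t<\tau_0^{KH}$, we have $a<1/2$. By (iii), every $P\in\mathcal P$ satisfies

$$|P(\theta)|\le t^{KH}\qquad\text{or}\qquad|P(\theta)|\ge a.$$

By (ii), all polynomials of the first kind vanish at some $\theta'\in\Theta$ with $\|\theta'-\theta\|\le t^{2KH_0}$. Between $\theta$ and $\theta'$, those of the second kind change by at most $2^{H_0}t^{2KH_0}\le t^2\le a/2$. Hence $\sigma(\theta')\ge a/2\ge a^2$, and (i) gives $\chi(\theta')\le a^{-2H_0}=t^{-1/K}$. □

We apply this to the multiplier set. Some modification of the problem is unavoidable. For $f(x)=x$ and $X(x)=\operatorname{diag}(x,x+\sigma)$ with $\sigma>0$, the only multiplier at $0$ is $\operatorname{diag}(1,0)$. The matrix $Z=\operatorname{diag}(0,1)$ is at distance 1 from it, although $R(0,Z)=\sigma^{1/2}$.

**Theorem 3** *Assume (A), let $x^*$ be a KKT point, and let $K\ge2$. There is a union $E'$ of $p^{O(1)}\log(KM)$ quadratic bands such that the following holds for every $\rho\in(0,1/2]\setminus E'$.*

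*One can add affine functions to $f$ and $X$, whose values and derivatives at $x^*$ have norm at most $\rho^K$, so that $x^*$ remains a KKT point satisfying MFCQ and its new multiplier set $\Lambda'$ satisfies*

$$\operatorname{dist}(Z,\Lambda')\le\rho^{(1-1/K)2^{-q}}\tag{10}$$

*whenever $Z\succeq0$ and $\|x-x^*\|+R(x,Z)\le\rho$. Here $q\in\{0,\dots,p\}$ is independent of $(x,Z)$, and $q=0$ if the modified problem satisfies strict complementarity.*

**Proof.** We first remove the dependence on $n$. Let $k=\min\{n,1+p(p+1)/2\}$. There is a $k\times n$ matrix $U$ with orthonormal rows such that

$$\nabla f(x^*)=MU^Tg,\qquad DX(x^*)=MAU,\qquad X(x^*)=MC,$$

for some $g\in\mathbf R^k$, some $C\in\mathbf S^p$ and a linear map $A:\mathbf R^k\to\mathbf S^p$. The entries of $\theta=(g,A,C)$ form a point of $[-1,1]^m$, where $m=O(p^4)$. For any such $\theta$ define

$$r_\theta(Z)=\|g-A^*Z\|+\|CZ\|,\qquad\Lambda(\theta)=\{Z\succeq0\mid r_\theta(Z)=0\}.$$

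Let $\mathcal Z=\{Z\succeq0\mid\operatorname{tr}Z\le4M^2\}$. Let $\Theta$ consist of those $\theta\in[-1,1]^m$ for which $C\succeq0$, $\Lambda(\theta)\cap\mathcal Z\ne\emptyset$, and $C+Av\succeq M^{-2}I$ for some $\|v\|\le1$. This set is compact, and it contains our data by (2) and (5).

Sturm's theorem [19] states that a feasible linear matrix system of order $p$ has, on each bounded set, a Hölder error bound with exponent $2^{-q}$ for some $q\le p$. So for each $\theta\in\Theta$ there are $q\in\{0,\dots,p\}$ and $\chi\ge1$ such that

$$\operatorname{dist}(Z,\Lambda(\theta))^{2^q}\le\chi\,r_\theta(Z)\qquad\text{for all }Z\in\mathcal Z.\tag{11}$$

Under strict complementarity, (11) holds with $q=0$ by [20, Theorem 2] at $x=x^*$.

Let $q(\theta)$ be the least possible $q$, and let $\chi(\theta)$ be the least $\chi\ge1$ for that $q$. Eliminating quantifiers for each of the $p+1$ values of $q$ shows that the graph of $\chi$ has format $M^{p^{O(1)}}$.

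Apply Theorem 2 with $2K$ in place of $K$. For $\rho$ outside its bands, we obtain $\theta'\in\Theta$ with

$$\|\theta'-\theta\|\le\rho^{2K},\qquad\chi(\theta')\le\rho^{-1/(2K)}.$$

Add affine functions so that the linear data at $x^*$ become $MU^Tg'$, $MA'U$ and $MC'$. These changes have norm at most $2M\rho^{2K}$. MFCQ still holds, and $\Lambda'=\Lambda(\theta')$.

Suppose that $\rho\le r_0$ and $(x,Z)$ is as in the statement. Then $Z\in\mathcal Z$ by (5). For $P=X(x)+\nu(x)I\succeq0$ we have

$$\|PZ\|^2\le\|P\|\,\|Z\|\,\langle P,Z\rangle\le\beta\eta(x,Z).$$

With (A), this gives $r_\theta(Z)\le\beta\rho$. Hence $r_{\theta'}(Z)\le\beta_1\rho$ for some $\beta_1=M^{O(1)}$ with $\beta_1\ge4M^2$.

Add to $E'$ the $O(\log(KM))$ bands needed to cover $[\beta_1^{-2K},1/2]$. The remaining $\rho$ satisfy

$$\rho\le r_0,\qquad 2M\rho^{2K}\le\rho^K,\qquad\chi(\theta')r_{\theta'}(Z)\le\rho^{1-1/K}.$$

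Now (11) at $\theta'$ gives (10). □

## 4 Uniform error bound for the primal variable

For the primal variable, the problem need not be modified. We show that at most scales the linearized problem is almost stable under a parabolic contraction. This produces a descent step toward $x^*$ with the rate that a homogeneous quadratic function would have.

Let $\mathbf E$ be the space of block diagonal symmetric matrices with blocks of orders 1 and $p$. Let $C\in\mathbf E$ be positive semidefinite, and let $A:\mathbf R^n\to\mathbf E$ be linear. For $t>0$ define

$$\Gamma_t=\{(u,B)\in\mathbf R^n\times\mathbf E\mid C+tAu+t^2B\succeq0\}.$$

We use the norm $\|(u,B)\|=\max\{\|u\|,\|B\|\}$. Call $t$ *$\delta$-regular* if

$$\operatorname{dist}\big((su,s^2B),\Gamma_t\big)\le\delta\tag{12}$$

for all $s\in[0,1]$ and all $(u,B)\in\Gamma_t$ of norm at most 1.

**Lemma 2** *Let $1/\delta\ge2$ be an integer. The values $t\in(0,1/2]$ that are not $\delta$-regular are covered by $\delta^{-p^{O(1)}}$ linear bands, and also by $p^{O(1)}\log(1/\delta)$ quadratic bands. If $\mathbf E$ is replaced by the space of diagonal matrices, then $\delta^{-O(p)}$ linear bands suffice.*

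**Proof.** Write $A=\tilde AU$, where $U$ has $k=\min\{n,\dim\mathbf E\}$ orthonormal rows. If $v'$ is within $\delta$ of $sUu$, then $u'=su+U^T(v'-sUu)$ is within $\delta$ of $su$, and $Au'=\tilde Av'$. So regularity for $(C,\tilde A)$ implies regularity for $(C,A)$. We may therefore assume $n\le\dim\mathbf E$. Then $\theta=(C,A)$ has $m=O(p^4)$ entries. Let $E(\theta)$ be the set to be covered.

Choose a $\delta/4$-net $\mathcal N$ of the unit ball of $\mathbf R^n\times\mathbf E$ with at most $(1+8/\delta)^{2\dim\mathbf E}$ points. For $z'\in\mathcal N$ put

$$J(z')=\{t>0\mid\operatorname{dist}(z',\Gamma_t)\le\delta/2\}.$$

Eliminate quantifiers with $\theta,z',\delta,t$ as free variables, and apply $(*)$ in the variable $t$. This shows that $J(z')$ has at most $2^{p^{O(1)}}$ boundary points.

Suppose that (12) fails at $t$ for some $z=(u,B)$ and $s$. Since $0\in\Gamma_t$, we have $s>\delta$. The map $(u,B)\mapsto(su,s^2B)$ is nonexpansive and sends $\Gamma_{st}$ onto $\Gamma_t$. Hence $\operatorname{dist}(z,\Gamma_{st})>\delta$, while $z\in\Gamma_t$.

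For $z'\in\mathcal N$ within $\delta/4$ of $z$, it follows that $t\in J(z')$ and $st\notin J(z')$. Therefore $t\in[v,v/\delta]$ for some positive boundary point $v$ of $J(z')$. Thus $E(\theta)$ is covered by $N=\delta^{-p^{O(1)}}$ linear bands.

For the second covering, let $T(\theta)$ be the boundary of $E(\theta)$ when $C\succeq0$, and the empty set otherwise. These fibers are finite, and $T$ has format $\delta^{-p^{O(1)}}$. By Lemma 1, the right endpoint $v$ of every component of $E(\theta)$ lies in one of at most $m+1$ intervals $[\tau_j^H,\tau_j]$, where $H=\delta^{-p^{O(1)}}$.

By the first covering, the left endpoint of the component is at least $2^{-N}v$. Since $\tau_j\le1/2$, we obtain

$$E(\theta)\subset\bigcup_j[\tau_j^{H+N},\tau_j].$$

Each of these intervals is covered by $\lceil\log_2(H+N)\rceil$ quadratic bands.

Finally, consider the diagonal case, where $\dim\mathbf E=p+1$. For $z'=(u',B')$, we have $t\in J(z')$ exactly when the polyhedron

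$$\{w\mid C+tAu'+Aw+t^2(B'+\delta I/2)\succeq0\}$$

contains a point of norm at most $\delta t/2$. The least norm point of a nonempty polyhedron is the least norm solution of some independent subset of its constraints, taken as equations.

For each of the at most $2^{p+1}$ subsets, this solution is a polynomial in $t$ of degree at most 2. Its feasibility and the norm bound amount to $p+2$ inequalities of degree at most 4. Hence $J(z')$ has $2^{O(p)}$ boundary points, which gives $N=\delta^{-O(p)}$. □

We can now prove the main result.

**Theorem 4** *There is a constant $\gamma=M^{O(1)}$ with the following property. Assume (A), and let $0<\varepsilon\le1$. Then there is a set $E\subset(0,1/2]$, depending only on $M$, $\varepsilon$, $\nabla f(x^*)$, $X(x^*)$ and $DX(x^*)$, such that:*

*(a) $E$ is covered by $p^{O(1)}\log(M/\varepsilon)$ quadratic bands.*

*(b) $E$ is covered by $(M/\varepsilon)^{p^{O(1)}}$ linear bands. Within the class of problems with diagonal $X$, it can be chosen so that $(M/\varepsilon)^{O(p)}$ suffice.*

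*(c) Suppose that (G) holds, that $x^*$ is a nearest point to $x$ in $\mathcal S$, and that*

$$\|x-x^*\|\le(\varepsilon/\gamma)^2,\qquad\|x-x^*\|\notin E.$$

*Then every $Z\succeq0$ satisfies*

$$(2c-\varepsilon)\operatorname{dist}(x,\mathcal S)\le\|\nabla_xL(x,Z)\|+\gamma\,\eta(x,Z)^{1/2}.\tag{13}$$

**Proof.** Let $x$ and $Z$ be as in (c), with $E$ to be defined below. Write

$$t=\|x-x^*\|,\quad\omega=\|\nabla_xL(x,Z)\|,\quad\eta=\eta(x,Z),\quad\nu=\nu(x),\quad e=f(x)-f(x^*).$$

We take $\gamma\ge4M$, so that $t\le r_0$. Since $c\le M$, inequality (13) is immediate unless

$$t>0,\qquad\omega\le2Mt,\qquad\eta\le t^2/4.\tag{14}$$

Assume (14). By (5), $\operatorname{tr}Z\le4M^2$. Taylor's formula for $L(\cdot,Z)$ then gives

$$f(x')\ge f(x)-\eta-\omega\|x'-x\|-\beta\|x'-x\|^2-\beta\nu(x')\qquad\text{for all }x'\in\mathcal B.\tag{15}$$

Taking $x'=x^*$ yields $e\le\beta t^2$. By (4), the point $x+4M\nu d$ is feasible. Applying (G) there and using $\operatorname{dist}(x,\mathcal S)=t$, we obtain

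$$e\ge ct^2-\beta\eta,\qquad|e|\le\beta t^2.\tag{16}$$

Define

$$Y(y)=\operatorname{diag}\big(f(x^*)-f(y),\,X(y)\big),\qquad C=Y(x^*),\qquad A=DY(x^*),$$

and put

$$u=\frac{x-x^*}{t},\qquad B=\frac{Y(x)-C-tAu+\operatorname{diag}(e,\nu I)}{t^2}.$$

Then $C+tAu+t^2B=\operatorname{diag}(0,X(x)+\nu I)\succeq0$. By (A), (14) and (16), we have $\|B\|\le\beta_0$, where $\beta_0\ge1$ depends only on $M$.

Let $\delta=1/\lceil(\gamma/\varepsilon)^2\rceil$. Define $E$ as the set of values in $(0,1/2]$ that are not $\delta$-regular for $(C/\beta_0,A/\beta_0)$. For diagonal problems we use the diagonal space $\mathbf E$. Lemma 2 gives (a) and (b).

Now set

$$h=(\eta/t^2+\delta+t)^{1/2}\in(0,1],\qquad s=1-h.$$

Since $t\notin E$, we may apply (12) to $(u,B/\beta_0)$. This gives $u'$ with

$$\|u'-su\|\le\delta,\qquad C+tAu'+s^2t^2B\succeq-\beta_0\delta t^2I.\tag{17}$$

Let $x'=x^*+tu'$. Expanding $Y$ to second order at $x^*$, we find

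$$\big\|Y(x')-C-tAu'-s^2(Y(x)-C-tAu)\big\|\le\beta(\delta+t)t^2.$$

Together with (17), this gives $Y(x')+s^2\operatorname{diag}(e,\nu I)\succeq-\beta h^2t^2I$. Since $\nu\le h^2t^2$ and $\delta\le h^2$, we conclude that

$$f(x')-f(x^*)\le s^2e+\beta h^2t^2,\qquad\nu(x')\le\beta h^2t^2,\qquad\|x'-x\|\le(h+h^2)t.$$

Insert these estimates into (15), and use $\omega\le2Mt$ and $\eta\le h^2t^2$. The result is

$$(2h-h^2)e\le h\omega t+\beta h^2t^2.$$

Dividing by $ht$ and using (16), we get

$$2ct\le\omega+\beta_2ht\le\omega+\beta_2\eta^{1/2}+\beta_2(\delta+t)^{1/2}t,$$

where $\beta_2=M^{O(1)}$ does not depend on $\gamma$.

Choose $\gamma=\max\{4M,2\beta_2\}$. Since $\delta$ and $t$ are at most $(\varepsilon/\gamma)^2$, the last term is at most $\varepsilon t$. This proves (13). □

**Remark.** The factor $2c$ cannot be increased, as $f(x)=cx^2$ with inactive constraints shows. Neither can the exponent $1/2$. For the same $f$, the constraint $x\ge0$ and $z=2cx>0$, we have $\nabla_xL=0$ and $\eta=2cx^2$.

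**Remark.** Take $\mathcal S=\{x^*\}$, $X(x)\succ0$ and $Z=\mu X(x)^{-1}$. Then (13) becomes

$$(2c-\varepsilon)\|x-x^*\|\le\|\nabla(f-\mu\log\det X)(x)\|+\gamma(p\mu)^{1/2}.$$

By (b), $E$ is bounded away from zero for each fixed problem. Thus, for data with Lipschitz second derivatives, we recover the local bound of order $\mu^{1/2}$ in [20] without analyticity or a restriction on the direction of $x-x^*$.

## 5 Uniform error bounds for primal and dual variables

In this section we assume (A) and (G) with $\mathcal S=\{x^*\}$ and $c\le1$. Then $x^*$ is a local minimizer satisfying MFCQ, and hence a KKT point. Let $E$ and $\gamma$ be given by Theorem 4 with $\varepsilon=c$. We first combine the two preceding sections.

**Theorem 5** *Under these assumptions, let $K\ge2$, and let $E'$ be as in Theorem 3. For $Z\succeq0$ put $\rho=(2\gamma/c)R(x,Z)$. Suppose that $\|x-x^*\|\le(c/\gamma)^2$, $\|x-x^*\|\notin E$ and $\rho\in(0,1/2]\setminus E'$. Then*

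$$\|x-x^*\|\le\rho/2,\qquad\operatorname{dist}(Z,\Lambda')\le\rho^{(1-1/K)2^{-q}},$$

*where $\Lambda'$ and $q$ belong to the modification of size at most $\rho^K$ in Theorem 3.*

**Proof.** The first inequality follows from (13). Since also $R(x,Z)\le\rho/2$, Theorem 3 applies. □

A computable two-sided primal estimate is obtained from one convex subproblem, in the spirit of [10]. Let $\Delta(x)$ be the solution of

$$\text{minimize }\nabla f(x)^T\Delta+\tfrac12\|\Delta\|^2\quad\text{subject to}\quad X(x)+DX(x)\Delta\succeq0.\tag{18}$$

**Theorem 6** *Under the assumptions of this section there is $\gamma_1=M^{O(1)}$ such that, if $t=\|x-x^*\|\le(c/\gamma_1)^2$ and $[t/2,2t]\cap E=\emptyset$, then*

$$\gamma_1^{-1}\|\Delta(x)\|\le\|x-x^*\|\le(\gamma_1/c)\|\Delta(x)\|.$$

**Proof.** Take $\gamma_1\ge2\gamma$. By (3), problem (18) is strictly feasible. So it has a unique solution $\Delta$ and a multiplier $Z\succeq0$.

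Let $Z^*$ be a multiplier at $x^*$, and put

$$\Delta_0=(1-\alpha)(x^*-x)+\alpha d,\qquad\alpha=2M^2t^2.$$

By Taylor's formula, (3) and (5), the vector $\Delta_0$ is feasible for (18), and

$$\|\Delta_0\|\le\beta t,\qquad\langle Z^*,X(x)+DX(x)\Delta_0\rangle\le\beta t^2.$$

Consequently,

$$\nabla f(x)^T(\Delta-\Delta_0)=\nabla_xL(x,Z^*)^T(\Delta-\Delta_0)+\langle Z^*,DX(x)(\Delta-\Delta_0)\rangle\ge-\beta t\|\Delta\|-\beta t^2.$$

Comparing the objective values of $\Delta$ and $\Delta_0$ gives $\|\Delta\|^2\le\beta t\|\Delta\|+\beta t^2$. Hence $\|\Delta\|\le\beta t$, which is the lower bound.

For the upper bound, we may assume $\|\Delta\|\le t/2$. The optimality conditions of (18) and inequality (3) give

$$\frac{\operatorname{tr}Z}{2M}\le\langle Z,DX(x)(d-\Delta)\rangle=(\nabla f(x)+\Delta)^T(d-\Delta)\le\beta.$$

The same conditions and Taylor's formula then give $R(x+\Delta,Z)\le\beta\|\Delta\|$. The distance from $x+\Delta$ to $x^*$ lies in $[t/2,2t]$. Theorem 4 therefore yields $ct/2\le\beta\|\Delta\|$. □

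By Theorem 1, a local method can stop at a wrong KKT point arbitrarily close to $x^*$. One way to escape is to minimize a quadratically constrained model globally, as in the subproblems of [2]. Let $f_x$ and $X_x$ be the second order Taylor polynomials at $x$. Let $y(x)$ be a global solution of

$$\begin{array}{ll}\text{minimize} & f_x(y)+M\|y-x\|^3,\\ \text{subject to} & X_x(y)\succeq M\|y-x\|^3I,\quad\|y-x\|\le1/2.\end{array}\tag{19}$$

This subproblem is nonconvex in general. The last result shows that polynomially many such escapes suffice, however close the wrong points are to $x^*$.

**Corollary 1** *Under the assumptions of this section there is $\gamma_2=M^{O(1)}$ with the following property. Let $x_0,x_1,\dots$ be KKT points in $\mathcal B$ such that $\|x_0-x^*\|\le(c/\gamma_2)^3$ and $f(x_{j+1})\le f(y(x_j))$ for all $j$. Then $x_j=x^*$ for some $j\le p^{O(1)}\log(M/c)$.*

**Proof.** Let $t_j=\|x_j-x^*\|$, and suppose that $t_j\le(c/\gamma_2)^3$ with $\gamma_2\ge\gamma$ large enough. By (4), the point $x^*+64M^2t_j^3d$ is feasible for (19) at $x_j$, with objective value at most $f(x^*)+\beta t_j^3$. The objective of (19) is at least $f(y)$. So (G) gives

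$$ct_{j+1}^2\le f(y(x_j))-f(x^*)\le\beta t_j^3.$$

For $\gamma_2\ge\beta$, it follows by induction that $t_{j+1}\le t_j^{4/3}$ for all $j$.

Each $x_j$ is a KKT point, so Theorem 4(c) places every nonzero $t_j$ in $E$. Since $(4/3)^3>2$, a quadratic band contains at most three of these numbers. Theorem 4(a) completes the proof. □
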